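# On-Policy Fine-Tuning Without Coverage: Masked Diffusion Converges on Rapidly Mixing Targets Where Autoregression Can Stall

Claude

*Autonomous unpublished manuscript*

**Abstract.** Discrete Adjoint Matching (DAM; So et al., 2026) fits a generative model to a reward-tilted target using only the model's own rollouts. Guarantees for such on-policy methods usually pay a coverage coefficient, which can be exponential in the sequence length. We show that for masked diffusion, mixing of the target can replace coverage. Suppose that the base model has consistent conditionals and that the target's Gibbs sampler has inverse-polynomial conductance. Then a tempered version of DAM, with two rollouts per state, a probability floor and a learned unmasking order, approaches the global optimum in polynomially many rounds. Each round need only be fitted to inverse-polynomial accuracy on the current model's states. Under entropic independence and bounded token probabilities, a second variant keeps the order uniform and converges by stochastic gradient descent in any bounded log-linear class containing the optimum. Both results rely on the freedom of order. Every target with single-site conditionals bounded below has a nondegenerate autoregressive model, suboptimal by $\Omega(N)$ at length $N$, at which DAM's sampled gradient is exactly zero for exponentially many steps, with high probability. For masked diffusion, we show that the dependence on conductance is necessary.

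## 1 Introduction

Let $p^{\rm base}$ be the law of a pretrained generative process $\mathbf X=(X_0,\dots,X_N)$, and let $g$ be a loss on its output. Reward fine-tuning solves

$$\min_q\ \mathbb E_q[g(X_N)]+\mathrm{KL}(q\,\|\,p^{\rm base}). \tag{1}$$

The minimizer is $p^\star\propto p^{\rm base}e^{-g(X_N)}$, and the optimality gap of $q$ equals $\mathrm{KL}(q\|p^\star)$. We write $\pi$ for the law of $X_N$ under $p^\star$.

Adjoint Matching (Domingo-Enrich et al., 2025) turns (1) into a sequence of regressions for continuous diffusions. So et al. (2026) carried this idea to discrete models. Their discrete adjoint is unbiased when rollouts come from $p^\star$. Since such rollouts are unavailable, DAM reweights $K$ rollouts of the current model, which is justified as $K\to\infty$.

That limit is far from practice. Importance sampling typically needs about $e^{\mathrm{KL}(p^\star\|q)}$ samples (Chatterjee and Diaconis, 2018), whereas So et al. fine-tune language models with $K=12$. Standard policy optimization theory meets the same obstacle. It transfers errors from the model's states to the optimum's states through a density ratio, or *coverage coefficient* (Kakade and Langford, 2002; Agarwal et al., 2021). This ratio is exponential in $N$ even for an additive reward. We therefore ask:

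> *When can matching on a model's own rollouts reach an optimum that those rollouts do not cover?*

The answer depends on the order of generation. A masked state does not record the order in which its tokens appeared. Exchanging two consecutive reveals therefore changes only one state of a trajectory. Repeated exchanges carry any position to the last step, where its token can be changed. We show that these local moves give on-policy training the reach of a Gibbs sampler, although no Gibbs step is ever run. An autoregressive model remembers its whole history, so it can offset each good decision with later bad ones and hide the learning signal.

Our results are as follows.

- **Global convergence without coverage (Theorem 2.1).** For a consistent masked base, tempered DAM with a probability floor and a learned order converges in polynomially many rounds if the target has inverse-polynomial Gibbs conductance. Any $K\ge2$ suffices. Fitting errors must be inverse-polynomial, but only on-policy.
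- **A finite-sample guarantee from realizability (Theorem 2.2).** For entropically independent targets with bounded token probabilities, a uniform-order variant needs no fitting oracle. Its log-linear or finite model class need only contain the optimum.
- **An exponential separation (Theorem 3.4).** Autoregressive models have exponentially long stalls on every target with single-site conditionals bounded below, including the uniform distribution. For block diffusion, the stall is exponential in the number of blocks.
- **Necessity of mixing (Proposition 3.5).** On such targets, masked diffusion can stall for a time inversely proportional to the conductance, up to polynomial factors.

## 2 Discrete Adjoint Matching Without Coverage

This section states the two algorithms and their guarantees. All proofs are in Appendix B.

### 2.1 Generative Chains and Their Local Moves

The base is a finite Markov chain $Q^{\rm base}$ that makes $N\ge2$ moves from a fixed $X_0$. Each state determines its time index. We keep only the states and moves of positive base probability, and assume at most $d$ moves from each state.

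A *model* is a transition kernel $Q$ on these moves, with trajectory law $q$. It is *$b$-floored* if every move has probability at least $b$. Put

$$\ell=\log(q/p^\star),\qquad L_0=\max\{1,\ \max_\omega\log(1/p^\star(\omega))\},$$

where $\omega$ ranges over trajectories. Note that $L_0$ grows at most linearly with the range of $g$.

**Masked diffusion.** Here $X_0$ is fully masked, and a move reveals one position with one of $M\ge2$ tokens. Thus $d=NM$, and $Q$ chooses both the position and the token. This is the jump chain of the continuous-time model of So et al. (Appendix A.1).

The base is *consistent* if it reveals a uniformly random position and draws its token from the conditionals of one full-support law on $[M]^N$. In that case $p^\star$ draws a sequence from $\pi$ and reveals it in an independent uniform order.

**Two mixing parameters.** The *local move at time $t$* resamples $X_t$ from $p^\star$ given the other states $X_{-t}$. The *bridge gap* $\lambda$ is the largest number in $[0,1]$ such that, for every function $F$ of the trajectory,

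$$\lambda\,\mathbb E_{p^\star}\mathrm{Var}(F\mid X_N)\le\sum_{t=1}^{N-1}\mathbb E_{p^\star}\mathrm{Var}(F\mid X_{-t}). \tag{2}$$

Let $X_N'$ be the result of the local move at time $N$. For a set $A$ of outputs, define its escape probability, and the conductance of the target, by

$$\mathrm{esc}(A)=p^\star(X_N'\notin A\mid X_N\in A),\qquad \Phi=\min_{0<\pi(A)<1}\frac{\mathrm{esc}(A)}{\pi(A^c)}. \tag{3}$$

For a consistent masked base, $\lambda\ge4/N^2$ and $X_N\mapsto X_N'$ is a step of the single-site Gibbs sampler of $\pi$. Hence $\Phi$ is at least that sampler's spectral gap (Appendix A.2). For a full-support autoregressive base, only the last token can move, and $\Phi=0$.

### 2.2 Convergence Under a Conductance Bound

From a state $x$, draw $K\ge2$ independent continuations $\omega_1,\dots,\omega_K$ under $Q$. We call this a *group*. Let $Y$ be the first move of $\omega_1$, and set

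$$w_k=\frac{p^{\rm base}(\omega_k\mid x)}{q(\omega_k\mid x)}e^{-g(X_N^{(k)})},\qquad \rho=\frac{w_1^\alpha}{\frac1K\sum_kw_k^\alpha},\qquad \alpha\in(0,1]. \tag{4}$$

At $\alpha=1$, the quantity $\rho\,Q(Y|x)$ is DAM's regression target: the base probability times the importance-weighted adjoint. The corresponding generalized-KL loss of a candidate $Q'$ is

$$\mathcal L_Q(Q')=\sum_{t=0}^{N-1}\mathbb E\left[\frac{Q'(Y|X_t)}{Q(Y|X_t)}-\rho+\rho\log\frac{\rho\,Q(Y|X_t)}{Q'(Y|X_t)}\right],\qquad X_t\sim q. \tag{5}$$

The integrand is nonnegative.

> **Algorithm 1: Tempered DAM**
>
> Start from any $b$-floored $Q_0$. For $j=0,1,\dots$:
> 1. Sample states and groups from $Q_j$, which define the loss (5).
> 2. Choose a $b$-floored $Q_{j+1}$ whose loss $\mathcal L_{Q_j}$ is within $\zeta$ of the minimum over all $b$-floored models.

We call such a round *$\zeta$-accurate*. The algorithm differs from that of So et al. in three ways: it uses the exponent $\alpha$, it imposes the floor, and it takes states from current trajectories instead of a re-masked buffer. Apart from the floor, $Q_{j+1}$ may behave arbitrarily on states that $Q_j$ visits with negligible probability.

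**Theorem 2.1 (Global convergence).** *Assume $\lambda>0$. Let $\varepsilon,\varphi\in(0,1]$, and fix a floor*

$$0<b\le\big(\varepsilon/(2000N^3dL_0^2)\big)^2.$$

*There are $\alpha,\zeta,n$, with $1/\alpha$, $1/\zeta$ and $n$ bounded by a universal polynomial in $N,L_0,1/b,1/\lambda,1/\varepsilon,1/\varphi$, such that the following holds for every $K\ge2$ and every run of Algorithm 1.*

*(a) If $\Phi\ge\varphi$, then $\mathrm{KL}(q_j\|p^\star)\le\varepsilon$ for all $j\ge n$.*

*(b) With no assumption on $\Phi$, there are $j\le n$ and a nonempty set $A$ such that*

$$\mathrm{TV}\big(q_j,\ p^\star(\cdot\mid X_N\in A)\big)\le\varepsilon,\qquad \mathrm{esc}(A)\le\varepsilon\varphi.$$

For a consistent masked base, take the largest permitted floor and $\varphi=\min\{\Phi,1\}$. Every quantity in (a) is then polynomial in $N,M,L_0,1/\Phi,1/\varepsilon$. The base distribution need not mix, and it may have exponentially small overlap with $\pi$. Inconsistent bases are covered through their own values of $\lambda$ and $\Phi$.

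Step 2 is a supervised learning problem. Suppose that, in each round, a finite class $\mathcal H$ of floored models contains a $\zeta/2$-accurate solution. For our choice of $\alpha$, the integrand of (5) is $O(1/b)$. By Hoeffding's inequality, empirical minimization over $O(N^2b^{-2}\zeta^{-2}\log(2n|\mathcal H|/\delta))$ fresh groups per round makes the first $n$ rounds accurate with probability $1-\delta$.

### 2.3 Convergence Under Realizability

Theorem 2.1 requires the class to represent each intermediate update. We can remove this requirement, together with the tempering and the learned order, under a stronger mixing condition.

Assume a consistent masked base. Models now reveal a uniformly random position $i$ and draw its token from $Q_i(\cdot|x)$. Let $U(x)$ be the set of masked positions of $x$, and let $\pi_i(\cdot|x)$ be the target's conditional law at position $i$.

Following Anari et al. (2022), call $\pi$ *$\eta$-entropically independent* (under all pinnings) if, for every $x$ and every law $\nu$ on its completions,

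$$\sum_{i\in U(x)}\mathrm{KL}\big(\nu_i\,\|\,\pi_i(\cdot|x)\big)\le\eta\,\mathrm{KL}\big(\nu\,\|\,\pi(\cdot|x)\big). \tag{6}$$

We take $\eta\in\{1,\dots,N\}$. Given a lower bound $\beta$ on token probabilities, define

$$c_m=\begin{cases}\beta^{2m}/2,&m\le\eta,\\ 1-\eta/m,&m>\eta,\end{cases}\qquad h_m=\prod_{k=1}^{m-1}c_k. \tag{7}$$

The next algorithm uses each rollout to supervise all masked positions. It also gives more weight to late states.

> **Algorithm 2: All-position DAM**
>
> For $j=1,\dots,n$:
> 1. Draw $m\in\{1,\dots,N\}$ with probability proportional to $h_m$. Run $Q^{\theta_j}$ until $m$ positions remain masked, reaching a state $x$.
> 2. Draw a group from $x$, with outputs $X^{(k)}$ and weights $w_k$.
> 3. Holding the samples and weights fixed, take one gradient step on
> $$-\frac1m\sum_{i\in U(x)}\sum_{k=1}^K\frac{w_k}{\sum_lw_l}\log Q_i^\theta\big(X^{(k),i}\mid x\big).$$

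**Theorem 2.2 (Finite-sample convergence).** *Assume (6), and that $\pi_i(a|x)\ge\beta$ for all $x,i,a$. Let $K\ge2$ and*

$$C=2^\eta\beta^{-\eta(\eta+1)}\binom N\eta(2+\log N).$$

*(a) Let $Q_i^\theta(a|x)\propto\exp\big(f_0(x,i,a)+\langle\theta,\psi(x,i,a)\rangle\big)$ with $\|\psi\|_2\le1$. Let $\theta$ range over a closed convex set of diameter $R$ on which all token probabilities are at least $\beta$. Suppose some $\theta^\star$ in this set satisfies $|\log Q_i^{\theta^\star}-\log\pi_i|\le\varepsilon_{\rm app}$ everywhere. From any start in the set, projected gradient steps of size $R/(2\sqrt n)$ give*

$$\frac1n\sum_{j=1}^n\mathbb E\,\mathrm{KL}(q_j\|p^\star)\le2C\left(\frac R{\sqrt n}+\varepsilon_{\rm app}\right).$$

*(b) Let $\mathcal H$ be any finite class of models with token probabilities at least $\beta$ that contains the optimum. Use the logits $\sum_{H\in\mathcal H}\theta_H\log H_i(a|x)$, with $\theta$ in the simplex. Suitably tuned exponentiated-gradient steps from the uniform $\theta$ give the same conclusion, with right-hand side $C\log(1/\beta)\sqrt{2\log|\mathcal H|/n}$.*

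For fixed $\eta$ and $\beta$, a realizable log-linear class thus needs $\tilde O(N^{2\eta}R^2/\varepsilon^2)$ steps to reach expected gap $\varepsilon$ at a random iterate. With $K=2$, each step evaluates the reward twice.

## 3 Theoretical Analysis

### 3.1 From Stationarity to Optimality

Theorem 2.1 rests on two lemmas. The first shows that a thin *lower* tail of $\ell$, measured on-policy, forces the model close to the optimum restricted to a set that is hard to leave.

**Lemma 3.1 (One-sided rigidity).** *Assume $\lambda>0$. Let $Q$ be $b$-floored, $\delta\in(0,1/20]$ and $\varphi\in(0,1]$. Suppose*

$$\mathbb E_q\Big[\big(\mathrm{KL}(q\|p^\star)-2\delta-\ell\big)_+^2\Big]\le\frac{\lambda b^2\delta^3\varphi}{12N}. \tag{8}$$

*Then some nonempty $A$ satisfies $\mathrm{TV}(q,p^\star(\cdot\mid X_N\in A))\le5\delta$ and $\mathrm{esc}(A)\le\delta\varphi$.*

A two-sided hypothesis would be too strong. The floor can force fluctuations of $\ell$ with probability of order $b$, which exceeds the resolution $b^2$ in (8). However, these fluctuations are essentially upward, so training can still make the left side of (8) small. This is the content of the second lemma.

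**Lemma 3.2 (One round).** *Let $L=L_0+N\log(1/b)$, and assume $db\le1/2$ and $8N\alpha L\le1$. For every $b$-floored $Q$ there is $W\ge0$ such that*

$$\mathbb E_q\Big[\big(\mathrm{KL}(q\|p^\star)-4NdbL-2N\alpha L^2-\ell\big)_+^2\Big]\le4NW, \tag{9}$$

*and every $\zeta$-accurate round $Q\to Q'$ satisfies*

$$\mathrm{KL}(q'\|p^\star)\le\mathrm{KL}(q\|p^\star)-\tfrac12\alpha W+40N^2L^3\alpha^2+3L\sqrt\zeta. \tag{10}$$

With suitable parameters, each round therefore either makes definite progress or starts from a model that satisfies (8).

### 3.2 Traps

Call a model *$\delta$-flat* if $\ell$ equals a constant with $q$-probability at least $1-\delta$. This property depends on the base and the reward only through $p^\star$.

**Lemma 3.3 (Flat models do not move).** *Let $Q$ be $\delta$-flat and $b$-floored. For every $K\ge2$ and $\alpha\in(0,1]$, the round $Q\to Q$ is $NK^3\delta$-accurate. Moreover, with probability at least $1-nK\delta$, the first $n$ groups all give zero loss and zero gradient in (5) at $Q'=Q$, in any differentiable parametrization.*

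A *block model* generates $B$ consecutive blocks from left to right, using masked diffusion within each block. Autoregression is the case $B=N$. The block model *of a law $\mu$* uses the conditionals of $\mu$ and a uniform order within each block.

We call $\pi$ *$\beta$-bounded* if each token has probability at least $\beta$ given all the other tokens. By averaging, the same bound holds given any subset of them.

**Theorem 3.4 (Traps for every bounded target).** *Let $\pi$ be $\beta$-bounded, and let $p^\star$ be the trajectory law of its block model with $B$ blocks. There is a full-support law $\mu$ whose block model $Q$*

1. *has all token probabilities within a factor $3$ of the optimal ones;*
2. *is $e^{-\beta B/80}$-flat;*
3. *satisfies $\mathrm{KL}(q\|p^\star)\ge\beta B/40-1$ and $\mathrm{TV}(\mu,\pi)\ge1-2e^{-\beta B/80}$.*

*If $Q$ is taken as the base and $g=\log(\mu/\pi)$, then the optimum is $p^\star$, and the trap is the pretrained model itself.*

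Masked diffusion also has traps when the target has a bottleneck.

**Proposition 3.5 (Conductance is necessary).** *Assume a consistent masked base and a $\beta$-bounded $\pi$, and set $\delta=2N\Phi/\beta$. There is a $\beta/(2N)$-floored, $\delta$-flat model with $\mathrm{TV}(q,p^\star)\ge1/2-\delta$.*

Fix $\beta$, and consider consistent bases, $\beta$-bounded targets and floors $b\le\beta/(2N)$. Theorem 2.1, Lemma 3.3 and Proposition 3.5 then give a dichotomy. Two-rollout masked DAM can reach any fixed accuracy from every floored start, in polynomially many inverse-polynomially accurate rounds, if and only if $1/\Phi$ is polynomially bounded.

## 4 Examples

**One problem, two generation orders.** Let $\pi$ be uniform on $\{0,1\}^N$, and take $\mu$ and $g$ from Theorem 3.4 with $B=N$ and $\beta=1/2$. The autoregressive model of $\mu$ has optimality gap at least $N/80-1$. Gradient descent on DAM's loss leaves it unchanged for $n$ groups with probability at least $1-nKe^{-N/160}$.

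Now represent the same $\mu$ by a consistent masked model, and keep the same $g$. Then $\Phi\ge1/N$ and $L_0=O(N\log N)$. Algorithm 1 converges in polynomially many rounds from any floored start, including a floored copy of the base.

**Spin systems.** On bounded-degree graphs, ferromagnetic Ising targets strictly inside the tree uniqueness regime have Gibbs spectral gap $\Omega(1/N)$ (Mossel and Sly, 2013). Theorem 2.1(a) applies to them, with any consistent base. The mean-field Ising model below its critical temperature has $\Phi=e^{-\Omega(N)}$ (Levin and Peres, 2017), so Proposition 3.5 gives exponentially long stalls.

**Additive rewards.** A product base with an additive reward has a product target, for which $\eta=1$. The constant in Theorem 2.2 is then $2\beta^{-2}N(2+\log N)$, even when $\mathrm{KL}(p^\star\|p^{\rm base})$ is linear in $N$.

## 5 Related Works

**Matching methods.** Our estimator and the loss (5) come from So et al. (2026). Guo et al. (2026) build a different discrete adjoint for uniform noise. Importance-weighted denoising losses appear in Zhu et al. (2025). He et al. (2026) combine them with tempered weights and Gibbs labels, and analyze the resulting fixed-point iteration. Li et al. (2026) prove descent, on-policy flattening and global convergence for an exact population iteration in continuous space. Chen et al. (2026) follow a path of tilts, and arXiv:2612.17203 bounds error propagation along such a path. Our guarantees follow no prescribed path and hold from arbitrary admissible starts. To our knowledge, they are the first coverage-free polynomial guarantees for DAM-type training with two rollouts.

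**Coverage and mode collapse.** The small-step analysis in Lemma 3.2 follows the pattern of conservative policy iteration (Kakade and Langford, 2002). Lemma 3.1 replaces the coverage argument used there. Agarwal et al. (2021) exhibit exponentially small gradients in specially built decision processes, whereas Theorem 3.4 produces a trap for every bounded target. Foster et al. (2025) reduce sequence-level coverage to token-level coverage for linear softmax models, using a dedicated exploration procedure. It is known that a restriction of the target has constant importance weights (see Xu, 2026). This observation is the starting point of our traps.

**Mixing and learning.** Koehler et al. (2023) and Li et al. (2024) connect mixing to the efficiency of score matching and masked modeling when target samples are available. Theorem 2.1(b) is related to the locally stationary distributions of Liu et al. (2024). The weights (7) adapt the local-to-global method of Alev and Lau (2020) and Anari et al. (2022). The first half of Lemma B.1 is due to Burda et al. (2016) and Cremer et al. (2017).

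**Generation order.** Ni et al. (2026) find empirically that arbitrary-order decoding can reduce exploration. This does not conflict with our results, which require every masked position to retain a positive chance of being revealed. Jeon et al. (2026) use re-masking for value-guided sampling at test time.

## 6 Conclusion and Limitations

On rapidly mixing targets, masked diffusion can be fine-tuned from its own rollouts without covering the optimum. Autoregressive and block models can stall on the same targets.

The polynomial in Theorem 2.1 has high degree, and we claim no speedup over Gibbs sampling. Natural-language targets may mix slowly, in which case only part (b) is informative. Our positive results concern two variants of DAM; the original untempered algorithm with a replay buffer remains open. So does convergence with a fixed uniform order under conductance alone. Finally, our lower bounds are worst-case over the starting model, and they do not cover methods that deliberately edit completed samples.

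## Appendix A Additional Discussion & Derivation

### A.1 The optimal chain

For masked continuous-time chains, So et al. (2026) show that the optimum keeps the base jump clock. They also show that likelihood ratios between models with this clock involve only the jump probabilities. It therefore suffices to study the jump chain.

Let $e^{-V(x)}=\mathbb E_{p^{\rm base}}[e^{-g(X_N)}\mid x]$. Telescoping shows that $p^\star$ is Markov, with kernel $Q^\star(y|x)=Q^{\rm base}(y|x)e^{V(x)-V(y)}$.

Write $q_x$ and $p_x^\star$ for the laws of continuations from $x$, and put $\ell_x=\log(q_x/p_x^\star)$. The weights in (4) are then $w_k=e^{-V(x)}e^{-\ell_x(\omega_k)}$. Define

$$\Delta(x)=\mathrm{KL}(q_x\|p_x^\star),\qquad D(x,y)=\log\frac{Q(y|x)}{Q^\star(y|x)}+\Delta(y)-\Delta(x).$$

Equivalently, $D(x,y)=\mathbb E_{q_x}[\ell_x\mid\text{first move }y]-\mathbb E_{q_x}\ell_x$. Since $\Delta$ vanishes at terminal states,

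$$\sum_yQ(y|x)D(x,y)=0,\qquad \ell-\mathrm{KL}(q\|p^\star)=\sum_{t=1}^ND(X_{t-1},X_t). \tag{11}$$

Write $\operatorname{osc}$ for maximum minus minimum. If $Q$ is $b$-floored, then $-N\log(1/b)\le\ell\le L_0$, so $\operatorname{osc}\ell\le L$. Attaching a fixed prefix to the continuations from $x$ gives $\operatorname{osc}\ell_x\le L$, and hence $|D|\le L$.

We will also use the following bound for laws with the same support:

$$\mathrm{KL}(\mu\|\nu)\le\sum(\mu-\nu)\log\frac\mu\nu\le\mathrm{TV}(\mu,\nu)\,\operatorname{osc}\log\frac\mu\nu. \tag{12}$$

### A.2 Mixing parameters of a consistent masked base

The interchange process on a path with $N$ vertices has spectral gap $2(1-\cos(\pi_0/N))$, where $\pi_0=3.14\ldots$ This is a special case of the theorem of Caputo et al. (2010). Explicitly, for a uniform permutation $\sigma$ and the adjacent transpositions $s_t$,

$$2\big(1-\cos(\pi_0/N)\big)\mathrm{Var}\,F\le\sum_{t=1}^{N-1}\tfrac12\mathbb E\big(F(\sigma s_t)-F(\sigma)\big)^2.$$

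Under $p^\star$, the reveal order is uniform given $X_N$. For $t<N$, the local move chooses uniformly between $\sigma$ and $\sigma s_t$. Thus $\mathbb E\,\mathrm{Var}(F|X_{-t})=\frac14\mathbb E(F(\sigma s_t)-F(\sigma))^2$, which gives $\lambda\ge1-\cos(\pi_0/N)\ge4/N^2$.

The last revealed position is uniform and independent of $X_N$, so the local move at time $N$ is a Gibbs step. The Dirichlet form of $\mathbf 1_A$ is $\pi(A)\,\mathrm{esc}(A)$, and its variance is $\pi(A)\pi(A^c)$. Hence $\Phi$ is at least the spectral gap.

## Appendix B Proofs

### B.1 Proof of Lemma 3.1

Let $Z=(\mathrm{KL}(q\|p^\star)-2\delta-\ell)_+$. Set $s=\mathrm{KL}(q\|p^\star)-3\delta$ and $S=\{\ell\ge s\}$. By (8), Cauchy–Schwarz and Markov's inequality,

$$\mathbb E_qZ\le\delta,\qquad q(S^c)\le\frac{\lambda b^2\delta\varphi}{12N}.$$

**The model is close to a multiple of $p^\star$ on $S$.** We have $q\ge e^sp^\star\mathbf 1_S$ pointwise. Using $1-e^{-z}\le z$,

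$$\|q-e^sp^\star\mathbf 1_S\|_1\le q(S^c)+\mathbb E_q(\ell-s)_+=q(S^c)+3\delta+\mathbb E_q(s-\ell)_+\le\tfrac92\delta. \tag{13}$$

**The set $S$ has a small boundary.** Let $\partial_t=\mathbb E_{p^\star}\mathrm{Var}(\mathbf 1_S|X_{-t})$. This is the probability that a $p^\star$-trajectory lies in $S$ and leaves $S$ under the local move at time $t$.

Group the trajectories into fibers with equal $X_{-t}$. For $t<N$, consider a fiber with $X_{t-1}=x$ and $X_{t+1}=z$. Its trajectory through $y$ has conditional $q$-probability

$$\frac{Q(y|x)Q(z|y)}{\sum_{y'}Q(y'|x)Q(z|y')}\ge b^2.$$

For $t=N$, the conditional probability is at least $b$. Only fibers that meet $S^c$ contribute to $\partial_t$, and $e^sp^\star\le q$ on $S$. Therefore

$$e^s\partial_t\le\sum_{\text{fibers meeting }S^c}q(\text{fiber})\le b^{-2}q(S^c)\le\frac{\lambda\delta\varphi}{12N}. \tag{14}$$

**Membership in $S$ depends almost only on the output.** Let $f(x)=p^\star(S\mid X_N=x)$, $A=\{f\ge1/2\}$ and $\tilde A=\{X_N\in A\}$. By (2),

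$$p^\star(S\triangle\tilde A)=\mathbb E_\pi\min(f,1-f)\le2\,\mathbb E_\pi f(1-f)\le\frac2\lambda\sum_{t<N}\partial_t.$$

So $e^sp^\star(S\triangle\tilde A)\le\delta\varphi/6$. Together with (13), this gives $\|q-e^sp^\star\mathbf 1_{\tilde A}\|_1\le5\delta$.

In particular, $|e^s\pi(A)-1|\le5\delta\le1/4$, so $A$ is nonempty. Normalizing $e^sp^\star\mathbf 1_{\tilde A}$ moves it by at most $5\delta$ in $\ell^1$. Hence $\mathrm{TV}(q,p^\star(\cdot|\tilde A))\le5\delta$.

Finally, the local move at time $N$ preserves $p^\star$. It follows that

$$\pi(A)\,\mathrm{esc}(A)\le p^\star(\tilde A\setminus S)+\partial_N+p^\star(S\setminus\tilde A)\le e^{-s}\delta\varphi/4.$$

Since $e^s\pi(A)\ge3/4$, we obtain $\mathrm{esc}(A)\le\delta\varphi$. ∎

### B.2 Proof of Lemma 3.2

In the first three steps we fix a state $x$ and omit it from the notation.

**Step 1: The mean target.** Let $T(y)=Q(y)\,\mathbb E[\rho\mid Y=y]$. By symmetry among the rollouts, $\sum_yT(y)=1$. Up to a constant, the loss at $x$ is $-\sum_yT(y)\log Q'(y)$.

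Write $\ell_k=\ell_x(\omega_k)$, and view $u=\log\rho$ as a function of $\alpha$. Then $u(0)=0$ and $u'(0)=\frac1K\sum_k\ell_k-\ell_1$. Also $|u'|\le L$, and $-u''$ is a variance of the numbers $\ell_k$, so it lies in $[0,L^2]$. On $[0,\alpha]$ we thus have $|\rho''|=\rho\,|u'^2+u''|\le2L^2$.

Put $\bar\alpha=\alpha(1-1/K)\in[\alpha/2,\alpha]$. Since $\mathbb E[\alpha u'(0)\mid Y=y]=-\bar\alpha D(y)$, Taylor's theorem gives

$$T=Q\,(1-\bar\alpha G),\qquad |G-D|\le2\alpha L^2,\qquad |G|\le2L. \tag{15}$$

**Step 2: The exact minimizer.** Choose $c\in(0,1]$ so that $Q^+=\max(b,cT)$ sums to one. This is possible because $db<1$. Let $I=\{y:cT(y)<b\}$.

Outside $I$ we have $T=Q^+/c$. On $I$ we have $T\le Q^+/c$, and $\log(Q^+/Q')\le0$ for every floored $Q'$. Hence

$$\sum_yT\log\frac{Q^+}{Q'}\ge\frac1c\mathrm{KL}(Q^+\|Q')\ge\mathrm{KL}(Q^+\|Q'). \tag{16}$$

So $Q^+$ minimizes the loss at every state.

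Normalization reads $|I|b+c(1-T(I))=1$. Since $T\ge b(1-2\bar\alpha L)$ and $db\le1/2$,

$$0\le\frac1c-1=\frac{|I|b-T(I)}{1-|I|b}\le4\bar\alpha Ldb\le2\bar\alpha L. \tag{17}$$

In particular, $c\ge1-2\bar\alpha L\ge1/2$.

**Step 3: Two inequalities at each state.** Let $r=Q^+/Q$ and $v=(r-1)/\bar\alpha$. Outside $I$, $r=c(1-\bar\alpha G)$. On $I$, $c(1-\bar\alpha G)\le r\le1$. By (15) and (17), it follows that $|r-1|\le4\alpha L$.

In both cases $-\bar\alpha G\le r/c-1$. Therefore

$$-D\le2|v|+4dbL+2\alpha L^2. \tag{18}$$

In both cases we also have $(1-r)\bar\alpha G\ge(1-r)(1-r/c)$. Since $\sum Q(1-r)=0$, the $Q$-average of the right side is $c^{-1}\sum Q(1-r)^2$. Thus $\sum(Q-Q^+)G\ge\bar\alpha\sum Qv^2$.

Define $H(x)=\sum_yQ^+D=\sum_y(Q^+-Q)D$. Replacing $G$ by $D$ through (15), we get

$$H(x)\le-\bar\alpha\sum_yQv^2+8\alpha^2L^3,\qquad |H(x)|\le4\alpha L^2. \tag{19}$$

**Step 4: The tail bound.** Set $W=\mathbb E_q\sum_{t=1}^Nv(X_{t-1},X_t)^2$. Sum (18) along a trajectory and use (11). The positive part in (9) is then at most $2\sum_t|v(X_{t-1},X_t)|$. Cauchy–Schwarz proves (9).

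**Step 5: Descent of the exact update.** By (11),

$$\mathrm{KL}(q^+\|p^\star)-\mathrm{KL}(q\|p^\star)=\mathrm{KL}(q^+\|q)+\mathbb E_{q^+}\sum_{t<N}H(X_t).$$

Because $|r-1|\le4\alpha L$, we have $\mathrm{KL}(q^+\|q)\le16N\alpha^2L^2$ and $\mathrm{TV}(q^+,q)\le2N\alpha L$. Replacing $\mathbb E_{q^+}$ by $\mathbb E_q$ therefore costs at most $16N^2\alpha^2L^3$. With (19), the difference above is at most $-\bar\alpha W+40N^2L^3\alpha^2$.

**Step 6: The fitting error.** By (16), a $\zeta$-accurate round satisfies

$$\mathbb E_q\sum_{t<N}\mathrm{KL}\big(Q^+(\cdot|X_t)\,\|\,Q'(\cdot|X_t)\big)\le\zeta.$$

Also $q^+\le(1+4\alpha L)^Nq\le2q$. The chain rule gives $\mathrm{KL}(q^+\|q')\le2\zeta$, so $\mathrm{TV}(q^+,q')\le\sqrt\zeta$ by Pinsker's inequality. Both models are floored, so (12) yields

$$\mathrm{KL}(q'\|p^\star)-\mathrm{KL}(q^+\|p^\star)=\mathrm{KL}(q'\|q^+)+\sum(q'-q^+)\log\frac{q^+}{p^\star}\le2L\sqrt\zeta+L\sqrt\zeta.$$

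Adding the bound of Step 5 proves (10). ∎

### B.3 Proof of Theorem 2.1

With $L=L_0+N\log(1/b)$, choose

$$\delta=\frac\varepsilon{20L},\qquad W_0=\frac{\lambda b^2\delta^3\varphi}{48N^2},\qquad \alpha=\frac{W_0}{320N^2L^3},$$

$$\zeta=\Big(\frac{\alpha W_0}{24L}\Big)^2,\qquad n=\Big\lfloor\frac{4L}{\alpha W_0}\Big\rfloor+1.$$

These have the claimed polynomial size.

Since $\log(1/b)\le4b^{-1/4}$, we have $L\le5NL_0b^{-1/4}$. Thus $80NdbL^2\le2000N^3dL_0^2\sqrt b\le\varepsilon$, which says $4NdbL\le\delta$. Also $2N\alpha L^2\le\delta$, and the hypotheses of Lemma 3.2 hold.

Let $E_j=\mathrm{KL}(q_j\|p^\star)$, and let $W^{(j)}$ be the number that Lemma 3.2 assigns to $Q_j$. Then (10) becomes

$$E_{j+1}\le E_j-\tfrac12\alpha W^{(j)}+\tfrac14\alpha W_0. \tag{20}$$

Whenever $W^{(j)}\ge W_0$, the gap falls by at least $\alpha W_0/4$. Since $0\le E_j\le L$, some $j<n$ has $W^{(j)}<W_0$. For every index with this property, (9) implies (8). Lemma 3.1 then proves (b).

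Now suppose $\Phi\ge\varphi$. The set from Lemma 3.1 satisfies $\pi(A^c)\le\mathrm{esc}(A)/\Phi\le\delta$. So $W^{(j)}<W_0$ implies $\mathrm{TV}(q_j,p^\star)\le6\delta$, and (12) gives $E_j\le0.3\varepsilon$.

It remains to see that the bound $E_j\le\varepsilon$ persists once reached. If $W^{(j)}\ge W_0$, the gap decreases. Otherwise (20) gives $E_{j+1}\le0.3\varepsilon+\alpha W_0/4\le\varepsilon$. This proves (a). ∎

### B.4 Proof of Theorem 2.2

**Lemma B.1 (Resampling contracts).** *Let $q,p$ be positive laws on a finite set with $\operatorname{osc}\log(q/p)\le\Lambda$, where $\Lambda>0$. Draw $K\ge2$ independent samples from $q$, and select one with probability proportional to $w=p/q$. Its law $\nu$ satisfies*

$$\mathrm{KL}(\nu\|p)\le\big(1-\tfrac12e^{-\Lambda}\big)\mathrm{KL}(q\|p).$$

*Proof.* Let $\ell=\log(q/p)$, and let $\bar w$ be the mean of the $K$ weights. Then $\nu(\omega)=p(\omega)\,\mathbb E[1/\bar w\mid\omega_1=\omega]$. Convexity of $z\log z$ and symmetry give

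$$\mathrm{KL}(\nu\|p)\le\mathbb E\Big[\frac{w_1}{\bar w}\log\frac1{\bar w}\Big]=-\mathbb E\log\bar w.$$

The mean $\bar w$ is the average of all pairwise means. By Jensen's inequality,

$$-\mathbb E\log\bar w\le-\mathbb E\log\frac{w_1+w_2}2=\mathrm{KL}(q\|p)-\mathbb E\log\cosh\frac{\ell_1-\ell_2}2.$$

For $z\ge0$ we have $\tanh z\ge z/(1+z)$, and hence $\log\cosh z\ge z^2/(2+2z)$. The last expectation is therefore at least $\mathrm{Var}_q(\ell)/(4+2\Lambda)$.

On the other hand, $\mathbb E_qe^{-\ell}=1$, and $(e^z-1-z)/z^2$ is increasing. Thus

$$\mathrm{KL}(q\|p)=\log\mathbb E_qe^{\mathbb E_q\ell-\ell}\le\frac{e^\Lambda-1-\Lambda}{\Lambda^2}\mathrm{Var}_q(\ell)\le\frac{e^\Lambda}{2+\Lambda}\mathrm{Var}_q(\ell).$$

The last inequality follows by clearing denominators and comparing power series. Combining the two bounds proves the lemma. ∎

**The drift at one state.** Fix $\theta$ and a state $x$ with $m$ masked positions. Let $\nu$ be the law of a continuation selected from a group with probability proportional to its weight. Let $T_i$ be the law of its final token at position $i$. This is the expected label at position $i$ in Algorithm 2.

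Both $q_x$ and $p_x^\star$ use a uniform order, so $\operatorname{osc}\ell_x\le2m\log(1/\beta)$. We claim that

$$\frac1m\sum_{i\in U(x)}\mathrm{KL}\big(T_i\,\|\,\pi_i(\cdot|x)\big)\le(1-c_m)\Delta(x). \tag{21}$$

For $m\le\eta$, data processing bounds each summand by $\mathrm{KL}(\nu\|p_x^\star)$, and Lemma B.1 applies. For $m>\eta$, apply (6) to the output law of $\nu$. Data processing and Lemma B.1 then bound the sum by $\eta\Delta(x)$. This proves (21).

Let $\hat\nabla$ be the sampled gradient, and first suppose that $Q^{\theta^\star}$ is exactly optimal. The gradient of a softmax cross-entropy in its logits is the prediction minus the label. Hence

$$\mathbb E\big[\langle\hat\nabla,\theta-\theta^\star\rangle\mid x\big]=\frac1m\sum_{i,a}(Q_i-T_i)(a)\log\frac{Q_i(a)}{\pi_i(a)}\ge\frac1m\sum_i\big[\mathrm{KL}(Q_i\|\pi_i)-\mathrm{KL}(T_i\|\pi_i)\big].$$

The inequality drops the nonnegative terms $\mathrm{KL}(T_i\|Q_i)$. An approximation error $\varepsilon_{\rm app}$ changes the left side by at most $2\varepsilon_{\rm app}$.

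**Summing over levels.** Let $\Delta_m$ be the expectation of $\Delta(x)$ at the on-policy state with $m$ masks. Then $\Delta_0=0$ and $\Delta_N=\mathrm{KL}(q\|p^\star)$. By the chain rule,

$$\mathbb E\,\frac1m\sum_i\mathrm{KL}(Q_i\|\pi_i)=\Delta_m-\Delta_{m-1}.$$

By (21), the expected inner product at level $m$ is at least $c_m\Delta_m-\Delta_{m-1}-2\varepsilon_{\rm app}$. Since $h_mc_m=h_{m+1}$, the weighted sum telescopes:

$$\sum_{m=1}^Nh_m(c_m\Delta_m-\Delta_{m-1})=h_{N+1}\,\mathrm{KL}(q\|p^\star).$$

From (7), $h_{\eta+1}=2^{-\eta}\beta^{\eta(\eta+1)}$, and $h_m=h_{\eta+1}/\binom{m-1}\eta$ for $m>\eta$. Also $h_m\le2^{1-m}$ for $m\le\eta+1$, and $\binom{\eta+k-1}{\eta}\ge k$ for $k\ge1$. Hence $\sum_{m\le N}h_m\le2+\log N$. We conclude that, for every admissible $\theta$,

$$\mathbb E\langle\hat\nabla,\theta-\theta^\star\rangle\ge\frac{\mathrm{KL}(q_\theta\|p^\star)}C-2\varepsilon_{\rm app}. \tag{22}$$

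**Regret.** In (a), $\|\hat\nabla\|_2\le2$. For step size $\tau$, projection gives

$$\|\theta_{j+1}-\theta^\star\|^2\le\|\theta_j-\theta^\star\|^2-2\tau\langle\hat\nabla_j,\theta_j-\theta^\star\rangle+4\tau^2.$$

Summing with $\tau=R/(2\sqrt n)$, as in Zinkevich (2003), yields $\sum_j\langle\hat\nabla_j,\theta_j-\theta^\star\rangle\le2R\sqrt n$. Take expectations and use (22).

In (b), each model is a normalized geometric mean of members of $\mathcal H$. Its normalizer is at most one by the AM–GM inequality, so its token probabilities are at least $\beta$. Thus (22) holds with $\varepsilon_{\rm app}=0$ and $\theta^\star$ a vertex of the simplex.

Every coordinate of $\hat\nabla$ lies in $[-\log(1/\beta),\log(1/\beta)]$. For arbitrary losses in $[0,1]$, tuned exponential weights has regret at most $\sqrt{(n/2)\log|\mathcal H|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). After rescaling, the regret here is at most $\log(1/\beta)\sqrt{2n\log|\mathcal H|}$. Again take expectations and use (22). ∎

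### B.5 Proof of Lemma 3.3

Attach each continuation in a group to the prefix that produced its starting state. Each resulting trajectory has law $q$. With probability at least $1-K\delta$, all $K$ of them have the same value of $\ell$. Their weights then agree, so $\rho=1$.

At $Q'=Q$, the sampled loss is $1-\rho+\rho\log\rho$ and its gradient is $(1-\rho)\nabla\log Q(Y|x)$. Both vanish when $\rho=1$. A union bound over $n$ groups proves the second claim.

Since $0\le\rho\le K$, the sampled loss is at most $K^2$. Thus $\mathcal L_Q(Q)\le NK^3\delta$. The loss is nonnegative, so the round $Q\to Q$ is $NK^3\delta$-accurate. ∎

### B.6 Proof of Theorem 3.4

We build a likelihood ratio that, under $\mu$, almost always reaches a ceiling and then stays there.

Given the blocks before block $j$, take a least likely token under $\pi$ at the first position of block $j$. Its probability is some $\vartheta\in[\beta,1/2]$. Let $\xi_j=1$ if this token occurs, and $\xi_j=-\vartheta/(1-\vartheta)$ otherwise. Then $|\xi_j|\le1$. Conditionally on the earlier blocks, $\mathbb E_\pi\xi_j=0$ and $\mathbb E_\pi\xi_j^2\ge\beta$. Define

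$$z_0=e^{-\beta B/40},\qquad z_j=z_{j-1}+\xi_j\min\{z_{j-1}/2,\ 1-z_{j-1}\},\qquad \mu=\pi\cdot z_B/z_0.$$

The process $z_j$ is a $\pi$-martingale in $(0,1]$, absorbed at $1$. So $\mu$ is a full-support probability law.

**Token probabilities.** Given the earlier blocks, the law of block $j$ under $\mu$ has density $z_j/z_{j-1}\in[1/2,3/2]$ relative to its law under $\pi$. Every conditional probability within the block is therefore changed by a factor in $[1/3,3]$. This proves item 1.

**Flatness.** Put $\Psi(z)=\sqrt z\,\mathbf 1\{z<1\}$. We claim that

$$\mathbb E_\pi[\Psi(z_j)\mid\text{earlier blocks}]\le(1-\beta/40)\,\Psi(z_{j-1}).$$

There are three cases.

- If $z_{j-1}\le2/3$, then $z_j=z_{j-1}(1+\xi_j/2)$. Apply $\sqrt{1+y}\le1+y/2-y^2/10$, which holds for $|y|\le1/2$.
- If $2/3<z_{j-1}<1$, then $z_j=1$ with probability at least $\beta$. Otherwise $z_j\le z_{j-1}$.
- If $z_{j-1}=1$, both sides vanish.

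Iterating the claim gives

$$\mathbb E_\pi\Psi(z_B)/z_0\le e^{-\beta B/40}z_0^{-1/2}=e^{-\beta B/80}. \tag{23}$$

The two block models use the same law for the order, so $\ell=\log(z_B/z_0)$. Since $z\mathbf 1\{z<1\}\le\Psi(z)$, inequality (23) gives $\mu(z_B<1)\le e^{-\beta B/80}$. This proves item 2.

**Suboptimality.** We have $z\log(1/z)\le\Psi(z)$ on $(0,1]$. By (23),

$$\mathrm{KL}(q\|p^\star)=\frac{\beta B}{40}-\frac{\mathbb E_\pi[z_B\log(1/z_B)]}{z_0}\ge\frac{\beta B}{40}-1.$$

Also $\pi(z_B=1)\le z_0$ by Markov's inequality. Comparing the probabilities of this event under $\mu$ and $\pi$ proves item 3. The final assertion follows from $\mu e^{-g}=\pi$. ∎

### B.7 Proof of Proposition 3.5

By reversibility, the ratio in (3) is unchanged when $A$ is replaced by its complement. Choose a minimizer with $\pi(A)\le1/2$. Then $\mathrm{esc}(A)\le\Phi$.

Let $\partial A$ consist of the sequences in $A$ that have a single-token neighbor outside $A$. From such a sequence, a Gibbs step leaves $A$ with probability at least $\beta/N$. Hence $\pi(\partial A\mid A)\le N\Phi/\beta$.

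The law $p_A=p^\star(\cdot\mid X_N\in A)$ is a masked chain with uniform order and token probabilities $\pi_i(a\mid x,A)$. Call a nonterminal state *safe* if $\pi(A|x)>0$ and all these probabilities are at least $\beta/2$. Let $Q$ follow $p_A$ at safe states and $Q^\star$ elsewhere. Then $Q$ is $\beta/(2N)$-floored.

At a sequence in $A\setminus\partial A$, conditioning on $A$ leaves every single-site conditional unchanged. By the tower property,

$$\pi_i(a\mid x,A)\ge\beta\,\big(1-\pi(\partial A\mid x,A)\big).$$

An unsafe state visited by $p_A$ therefore has $\pi(\partial A\mid x,A)>1/2$. This conditional probability is a nonnegative martingale under $p_A$. By Doob's maximal inequality, $p_A$ visits an unsafe state with probability at most $2N\Phi/\beta=\delta$.

The chains $q$ and $p_A$ agree until the first unsafe state. So, with $q$-probability at least $1-\delta$, every nonterminal state is safe. On this event the output lies in $A$ and $\ell=\log(1/\pi(A))$. Thus $Q$ is $\delta$-flat, and $\mathrm{TV}(q,p^\star)\ge1-\delta-\pi(A)\ge1/2-\delta$. ∎
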